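# How Many Analyses Can One Rectified AI Prior Serve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference corrects a machine learning model separately for each estimand. A rectified AI prior corrects it once, producing a probability law that every later analysis inherits. We determine the statistical cost of correcting only once. Suppose that a classifier has error rate at most $\varepsilon$, that $n$ gold-standard labels are available, and that $M$ bounded scores are named in advance. Separate corrections achieve mean squared error $\min\{\varepsilon^2,\varepsilon/n\}$ for each score, whatever $M$ is. We show that the minimax error per score of a single probability law is, up to universal constants,
$$\min\Big\{\varepsilon^2,\ \frac1n,\ \frac{\varepsilon}{n}\log\Big(e+\frac{M}{1+n\varepsilon}\Big)\Big\}.$$
One law therefore serves, at no cost in rate, about as many scores as the classifier makes mistakes on the labeled sample. The lower bound applies to every posterior distribution and to its credible intervals, and a suitably rectified Dirichlet process posterior attains it. We prove the corresponding result for real outcomes. If the scores are not named in advance, the unrectified AI prior is already minimax in rate, and for real outcomes it attains the exact constant as $\varepsilon\to0$.

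## 1 Introduction

Labels imputed by a predictive system are often reused. A corpus annotated by a language model may support prevalence estimates in many subgroups, several regressions, and analyses that nobody had planned. A small gold-standard sample must then correct the model's errors for all of these purposes.

Choi and O'Hagan (2026) propose to make this correction on the AI-induced law itself, and to center a Dirichlet process (DP) prior at the result. They show that the centering bias of the posterior is governed by the discrepancy between the rectified and true means of the relevant score. They also draw two distinctions. Their method corrects a *law*, whereas prediction-powered inference (PPI; Angelopoulos et al., 2023a) corrects an *estimator*. And a rectifier may be *targeted* at particular scores, or *generic*, like quantile mapping.

These distinctions raise a question. Is anything lost by correcting the law, and if so, how many scores can be targeted before the loss appears? The PPI estimates of all score means are integrals against one *signed* measure, which places a negative atom at each prediction seen to be wrong. A base measure cannot have negative atoms, and neither can a posterior draw. We show that this restriction has an unavoidable cost, and we find its order for every sample size, model accuracy and number of scores.

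Section 3 states the minimax rate and its consequences for posteriors, generic rectifiers and finite unlabeled samples. Section 4 constructs rectifiers that attain the rate. Section 5 discusses earlier work.

## 2 Preliminaries: Rectifiers and Scores

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. from $P_0$ on $\mathcal X\times\mathcal Y$, with empirical law $P_n$, and write $Ph=\int h\,dP$. The space $\mathcal X$ is standard Borel. We take the covariate law $\mu$ to be known and atomless; Corollary 3.4 replaces it by an unlabeled sample. For a fixed predictor $f$, the AI-induced law $P_{\rm AI}$ is the law of $(X,f(X))$.

We treat two kinds of outcome together. Throughout, $\varepsilon\in(0,1]$.

| Outcome | $\mathcal Y$ | $d(y,y')$ | $\beta$ |
|---|---|---|---|
| Categorical | finite, at least two labels | $\mathbb 1\{y\ne y'\}$ | $\varepsilon$ |
| Real | $\mathbb R$ | $\min\{\lvert y-y'\rvert,1\}$ | $\sqrt\varepsilon$ |

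Let $D(x,y)=d(y,f(x))$, and let
$$\mathcal P_\varepsilon=\{P:\ P\text{ has covariate law }\mu,\ PD^2\le\varepsilon\}.$$
Thus $\varepsilon$ bounds the error rate or the truncated mean squared error of $f$, and $PD\le\beta$ on $\mathcal P_\varepsilon$.

A *score* is a measurable function $g$ with $|g|\le1$ and $|g(x,y)-g(x,y')|\le d(y,y')$. For categorical outcomes, every $[0,1]$-valued function is a score. A *dictionary* $\mathcal G$ is a set of scores. A *rectifier* is any measurable, possibly randomized rule that maps the labeled sample to a probability law $\hat Q$ on $\mathcal X\times\mathcal Y$. It may use $\mu$, $f$, $\varepsilon$ and $\mathcal G$, and it need not preserve the covariate law.

The rectified AI prior is $\mathrm{DP}(\alpha,\hat Q)$. Its posterior is
$$\mathrm{DP}\Big(\alpha+n,\ \frac{\alpha\hat Q+nP_n}{\alpha+n}\Big).\tag{2.1}$$
By Theorem 3.2 of Choi and O'Hagan (2026), the leading centering bias for a risk minimizer is linear in the score discrepancy. For the loss $(\theta-g)^2/2$, that bias is exactly $\frac{\alpha}{\alpha+n}(\hat Q-P_0)g$. We therefore judge a rectifier by $(\hat Q-P_0)g$.

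There are three benchmarks. The raw law $P_{\rm AI}$ has squared discrepancy at most $\beta^2$. The empirical law $P_n$ has mean squared discrepancy at most $1/n$. The PPI estimate
$$P_{\rm AI}\,g+\frac1n\sum_{i=1}^n\big\{g(X_i,Y_i)-g(X_i,f(X_i))\big\}\tag{2.2}$$
is unbiased and has variance at most $\varepsilon/n$.

## 3 The Cost of Rectifying a Law

Define the minimax risk
$$R(n,\varepsilon,M)=\sup_{|\mathcal G|\le M}\ \inf_{\hat Q}\ \sup_{P_0\in\mathcal P_\varepsilon}\ \sup_{g\in\mathcal G}\ \mathbb E\big(\hat Qg-P_0g\big)^2 .$$
For $M=\infty$, the dictionary consists of all scores. Let $R^{\rm sep}(n,\varepsilon,M)$ be the same quantity when each score may have its own arbitrary estimator.

The supremum over $g$ lies outside the expectation, so no simultaneous accuracy is requested. Any dependence on $M$ comes solely from requiring the answers to be generated by one probability law.

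### 3.1 Theory

The symbols $c$ and $C$ denote positive universal constants, and $\lesssim$ and $\asymp$ hide only such constants. All proofs are in Appendix A. Put
$$k=n\varepsilon,\qquad L=\log\Big(e+\frac M{1+k}\Big),\qquad \rho=\min\Big\{\beta^2,\ \frac1n,\ \frac{\varepsilon L}{n}\Big\}.$$

**Theorem 3.1.** *For both kinds of outcome, and for all $n\ge1$, $\varepsilon\in(0,1]$ and $1\le M\le\infty$,*
$$R^{\rm sep}(n,\varepsilon,M)\asymp\min\{\beta^2,\varepsilon/n\},\qquad R(n,\varepsilon,M)\asymp\rho .$$

Consider categorical outcomes with $k\ge1$. Here $k$ bounds the expected number of mistakes that $f$ makes on the labeled sample. The theorem describes three regimes.

1. For $M\lesssim k$, one rectified law matches PPI on every score.
2. For larger $M$, the risk is multiplied by $\log(e+M/k)$.
3. Once this logarithm reaches $\min\{k,1/\varepsilon\}$, no rectifier improves in rate on the better of $P_{\rm AI}$ and $P_n$.

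In particular, if $\varepsilon\to0$ and $n\varepsilon\to\infty$, then $R\asymp R^{\rm sep}$ if and only if $M=O(n\varepsilon)$. The gap can be polynomial. At $\varepsilon=n^{-1/2}$ and $M=\infty$, separate corrections have risk of order $n^{-3/2}$, while the best law has risk of order $n^{-1}$.

The lower bound rests on a dichotomy. An atomless law has no mass to remove at the points where mistakes were observed. A rectifier can imitate that removal by shifting weight onto the labeled points where the prediction was right, but this brings back the sampling noise of $P_n$. If it does not shift the weight, some score retains the bias of the predictor.

A posterior draw is itself a randomized rectifier, so the obstruction is not specific to Dirichlet processes. By a *posterior* we mean any data-dependent distribution $\Pi$ over probability laws $P$. This includes fully Bayesian models, empirical Bayes, and posterior bootstraps that refit the rectifier at each draw.

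**Theorem 3.2.** *(a) There is a dictionary $\mathcal G$ of at most $M$ scores such that, for every posterior $\Pi$, some $P_0\in\mathcal P_\varepsilon$ and $g\in\mathcal G$ satisfy*
$$\mathbb E\,\Pi\big(|Pg-P_0g|>c\sqrt\rho\,\big)\ge1/3 .$$
*For this pair, any 90% credible interval for $Pg$ either misses $P_0g$ or is longer than $c\sqrt\rho$, with probability at least $1/4$.*

*(b) For every dictionary of at most $M$ scores there is a rectifier whose posterior (2.1), for any $\alpha\ge1/\rho$, satisfies*
$$\sup_{P_0\in\mathcal P_\varepsilon}\ \sup_{g\in\mathcal G}\ \mathbb E\int(Pg-P_0g)^2\,\Pi(dP)\le C\rho .$$

By comparison, the interval of radius $\sqrt{10\varepsilon/n}$ around (2.2) has coverage at least 90% for every score.

A generic rectifier does not use the dictionary. Its worst-case risk for even one score is therefore at least $R(n,\varepsilon,\infty)$. The next result shows that the raw AI prior already achieves this benchmark.

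**Theorem 3.3.** *The posterior mean under the unrectified prior $\mathrm{DP}(\beta^{-2},P_{\rm AI})$ has risk at most $(n+\beta^{-2})^{-1}\asymp R(n,\varepsilon,\infty)$ for every score and every $P_0\in\mathcal P_\varepsilon$. For real outcomes and $\varepsilon\le1/4$,*
$$\frac{(1-\sqrt\varepsilon)^2}{n+1/\varepsilon}\ \le\ R(n,\varepsilon,\infty)\ \le\ \frac1{n+1/\varepsilon}.$$

A guaranteed gain from a generic rectifier must therefore rest on structure in the errors or the scores, such as monotone miscalibration. Accuracy of the predictor is not enough.

Finally, let $R_N$ be the minimax risk when $\mu$ is unknown and arbitrary, and $N\ge n$ i.i.d. covariates are observed, of which the first $n$ are labeled.

**Corollary 3.4.** $R_N(n,\varepsilon,M)\asymp\rho+1/N$.

## 4 Optimal Rectifiers

The first two terms of $\rho$ are attained by $P_{\rm AI}$ and $P_n$. We now attain the third for a dictionary $\{g_1,\dots,g_M\}$. The results of this section hold for any $\mu$, with or without atoms.

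For a *pilot* law $Q\in\mathcal P_\varepsilon$, write $h^Q(x)=\int h(x,y)\,Q(dy\mid x)$. Given a block of $m\le n$ labeled observations with empirical law $P_m$, define the signed law
$$Sh=Qh+P_m(h-h^Q).\tag{4.1}$$
The pilot $P_{\rm AI}$ gives (2.2). A *projection* of $S$ is a probability law $\hat Q$ that minimizes $\max_j|\hat Qg_j-Sg_j|$ to within $\sqrt{\varepsilon/n}$.

**Proposition 4.1.** *For any fixed pilot and any $P_0$ with covariate law $\mu$, a projection of (4.1) satisfies*
$$\mathbb E\max_j(\hat Qg_j-P_0g_j)^2\lesssim(\varepsilon+P_0D^2)\,\frac{\log(2M)}m .$$

This bound contains $\log M$ even for small dictionaries. To improve it, we arrange for $S$ to be nearly nonnegative before it is projected. The relevant test functions are
$$\Phi=\Big\{\textstyle\sum_ju_jg_j-\inf_{x,y}\sum_ju_jg_j(x,y):\ \|u\|_1\le1\Big\},$$
which take values in $[0,2]$. We will see that $S\varphi$ can be substantially negative only if the pilot gives $\varphi\in\Phi$ much more mass than $P_0$ does. The following procedure removes such excess mass in stages.

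**The iterated rectifier.** Let $T$ be the largest integer with $2^{T+1}-1\le n$, so that $2^T>n/4$. Take disjoint blocks of labeled observations of sizes $2^0,\dots,2^T$. Let $S_r$ denote (4.1) computed with pilot $Q_r$ on the block of size $2^r$. With $C_0$ the constant of Lemma A.1, put
$$\tau_r=4C_0\,\big(\sqrt{kL}+T-r\big)/2^r .$$

1. Set $Q_0=P_{\rm AI}$.
2. For $r=0,\dots,T-1$, choose $Q_{r+1}\in\mathcal P_\varepsilon$ such that
$$8\,Q_{r+1}\varphi\le9\,S_r\varphi+Q_r\varphi+10\,\tau_r\qquad\text{for all }\varphi\in\Phi.\tag{4.2}$$
If there is no such law, set $Q_{r+1}=Q_r$.
3. Return a projection $\hat Q$ of $S_T$.

To make each choice measurable, take the first admissible law from a fixed countable family whose vectors of score means are dense among those of the candidates.

**Proposition 4.2.** *For every $P_0\in\mathcal P_\varepsilon$, the iterated rectifier satisfies* $\max_j\mathbb E(\hat Qg_j-P_0g_j)^2\lesssim\varepsilon L/n$.

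**Example 4.3 (Subgroup prevalences).** Let $g_j=\mathbb 1\{x\in A_j,\ y=1\}$ for arbitrary, possibly overlapping subgroups $A_j$. One rectified law reproduces $O(1+n\varepsilon)$ such proportions, each with root mean squared error $O(\sqrt{\varepsilon/n})$.

**Example 4.4 (Linear regression).** Let $x\in[-1,1]^p$ and $y\in\{0,1\}$, and let the dictionary contain all products $x_jy$ and $x_jx_l$. Each coordinate of the least squares score $x(x^\top\theta-y)$ is a combination of these with coefficients of $\ell_1$ norm at most $1+\|\theta\|_1$. Its root mean squared discrepancy is therefore at most $C(1+\|\theta\|_1)\sqrt{\varepsilon L/n}$. The same law gives this guarantee for the regression on each subset of the covariates.

**Practical guidelines.** The moments that later analyses will use should be listed before the rectifier is fitted. For categorical outcomes and a finite pool of covariates, projecting (2.2) is a linear program. When $M\ge(1+n\varepsilon)^2$ we have $\log(2M)\asymp L$, so this single step already attains the third term of $\rho$. An analysis whose score was not listed may need its own correction (2.2).

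## 5 Related Work

O'Hagan and Ročková (2025) introduced DP priors centered at an AI-induced law. Choi and O'Hagan (2026) introduced rectifiers, and showed that matching a fixed finite set of moments gives a root-$n$ score discrepancy. They do not track the accuracy of the predictor or the number of scores, and they give no lower bound.

The optimality theory of PPI concerns estimators of a specified target. It includes power tuning (Angelopoulos et al., 2023b), efficiency (Lee and Kim, 2026), calibration (van der Laan and van der Laan, 2026), and minimax use of several predictors (Cowen-Breen et al., 2026). Emmenegger et al. (2026) share a recalibration across many tasks, but keep a separate correction within each task. Li and Yang (2026) study minimax rates for recalibration from few labels. We know of no earlier minimax separation between probability laws and separate estimators in this setting.

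Three older lines of work are close in spirit.

- Robins and Ritov (1997) show that likelihood-based procedures can fail where inverse weighting succeeds; see also Ritov et al. (2014). Their example uses covariate-dependent labeling. Here labeling is uniform, and the procedure need not respect the likelihood.
- Bickel and Ritov (2003) show that a density estimator cannot be both rate optimal and efficient for all bounded linear functionals. We impose no smoothness and no global loss.
- Abowd et al. (2021) prove that nonnegativity costs a logarithmic factor in per-query error for differentially private release of disjoint counts and their sum. This is the closest precedent for our criterion and for a logarithmic cost of positivity. Their noise comes from privacy, whereas ours comes from sampling, and the threshold $n\varepsilon$ and both proofs are different.

Several of our tools are borrowed. Projecting noisy answers onto a nonnegative table is standard in privacy (Barak et al., 2007), and Proposition 4.1 is a routine use of it. Updating a control variate from the previous estimate is a known Monte Carlo device (Gobet and Maire, 2005). Lemma A.1 uses Maurey's sparsification (Pisier, 1981), as do margin bounds for voting classifiers (Schapire et al., 1998; Larsen and Schalburg, 2025).

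## 6 Conclusion

We determined the minimax cost of correcting a predictive model at the level of its induced law. The cost is a constant factor for up to about $1+n\varepsilon$ scores. It then grows logarithmically, until rectification offers no worst-case advantage over the raw AI prior. No posterior avoids this cost, and a rectified DP posterior pays no more than necessary.

**Limitations and future work.** The lower bound concerns the least favorable dictionary of a given size, and structured dictionaries can be easier. For real outcomes our scores are Lipschitz in $y$, which excludes quantile scores. The iterated rectifier takes $\varepsilon$ as an input. We have not optimized its constants or evaluated it empirically. Theorem 3.2(b) gives a contraction rate and does not assert nominal coverage. Characterizing the cost for an individual dictionary remains open.

## A Proofs

We prove the upper bounds first, then the lower bound, and then the results of Section 3.

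### A.1 Upper bounds

**Lemma A.1.** *Let $|h_j|\le F\le1$ for $j=1,\dots,M$, and let $V=\{\sum_ju_jh_j:\|u\|_1\le1\}$. Let $P_m$ be the empirical law of $m$ i.i.d. draws from $P$. Suppose that $mPF^2\le k$ and $L=\log(e+M/(1+k))\le k$. There is a universal constant $C_0$ such that, for each $t\ge0$, with probability at least $1-e^{-t}$,*
$$|(P_m-P)v|\le\tfrac19P|v|+C_0\,\frac{\sqrt{kL}+t}{m}\qquad\text{for all }v\in V.$$

*Proof.* Since $V=-V$, it suffices to bound $(P_m-P)v$ from above. We cut $v$ into slices according to its magnitude, and approximate each slice using finitely many functions.

*Step 1: slicing.* Put $s_l=2^l\sqrt{L/k}$ for $l=0,1,\dots$, stopping at the first $l$ with $s_l\ge1$. Then $s_0\le1$, every $s_l<2$, and $\sum_ls_l<4$.

Fix a $C^2$ function $\psi$ with $\psi(x)=x$ on $[-1,1]$, $|\psi|\le2$, $|\psi'|\le1$ and $\psi''$ bounded. Define
$$\psi_0(x)=s_0\psi(x/s_0),\qquad\psi_l(x)=s_l\psi(x/s_l)-s_{l-1}\psi(x/s_{l-1})\quad(l\ge1).$$
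Then $\sum_l\psi_l(x)=x$ on $[-1,1]$, $|\psi_l|\le3s_l$, and $|\psi_l''|\le C_1/s_l$ for a universal $C_1$. For $l\ge1$, $\psi_l$ vanishes on $[-s_l/2,s_l/2]$.

Let $K\ge\max\{512,C_1\}$ be a constant to be fixed below. Set
$$\chi_0=\psi_0,\qquad\chi_l(x)=\psi_l(x)+\frac{C_1s_l}K\,\mathbb 1\{|x|>s_l/8\}\quad(l\ge1),$$
so that $|\chi_l|\le4s_l$.

*Step 2: sparsification.* Each $v\in V$ is the mean of a random element of $\{0,\pm h_1,\dots,\pm h_M\}$. Let $v_l$ be the average of $q_l=\lceil K(l+3)/s_l^2\rceil$ independent copies of that element. Write $\mathbb E_*$ and $\Pr_*$ for this randomness. At each point of the sample space, $\mathbb E_*(v_l-v)^2\le s_l^2F^2/K$. Taylor's theorem and Hoeffding's inequality give
$$|\mathbb E_*\psi_l(v_l)-\psi_l(v)|\le\frac{C_1s_lF^2}{2K},\tag{A.1}$$
$$\Pr{}_*\big(|v_l-v|\ge s_l/16\big)\le2e^{-(l+3)/F^2}\le\tfrac12e^{-l}F^2.\tag{A.2}$$
The last step uses $F\le1$ and $e^{-1/F^2}\le F^2$. We claim that, pointwise and with $C$ independent of $K$,
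$$v\le\sum_l\mathbb E_*\chi_l(v_l)+Cs_0F^2,\tag{A.3}$$
$$\sum_l\mathbb E_*\Big[\chi_l(v_l)+\frac{\chi_l(v_l)^2}{Ks_l}\Big]\le v+\frac CK|v|+Cs_0F^2.\tag{A.4}$$

We compare each summand with $\psi_l(v)$. For $l=0$, use (A.1) and
$$\mathbb E_*\chi_0(v_0)^2\le2\psi_0(v)^2+2\mathbb E_*(v_0-v)^2\le4s_0|v|+2s_0^2F^2.$$

For (A.3) with $l\ge1$, there are two cases.

- If $|v|>s_l/4$, then $|v_l|>s_l/8$ with probability at least $1/2$. The indicator in $\chi_l$ offsets the error in (A.1), so $\mathbb E_*\chi_l(v_l)\ge\psi_l(v)$.
- If $|v|\le s_l/4$, then $\psi_l(v)=0$, and $\psi_l(v_l)=0$ outside the event in (A.2). Hence $\mathbb E_*\chi_l(v_l)\ge\psi_l(v)-3s_le^{-l}F^2$.

For (A.4) with $l\ge1$, there are again two cases.

- If $|v|\le s_l/16$, then $\psi_l(v)=0$, and $\chi_l(v_l)=0$ outside the event in (A.2). The summand is at most $5s_le^{-l}F^2$.
- If $|v|>s_l/16$, the summand is at most $\psi_l(v)+(2C_1+16)s_l/K$.

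Since $\sum_ls_le^{-l}\le4s_0$ and $\sum_{l:\,s_l<16|v|}s_l\le32|v|$, both claims follow. Now fix $K$ so that $C/K\le1/9$ in (A.4).

*Step 3: union bound.* As $v$ ranges over $V$, the number of possible functions $v_l$ is at most
$$\binom{2M+q_l}{q_l}\le e^{H_l},\qquad H_l=q_l\log(e+2eM/q_l).$$
Put $x_l=H_l+l+2+t$. By Bernstein's inequality, with probability at least $1-e^{-t}/2$, for all $l$ and all possible $v_l$,
$$(P_m-P)\chi_l(v_l)\le\sqrt{\frac{2x_lP[\chi_l(v_l)^2]}m}+\frac{6s_lx_l}m\le\frac{P[\chi_l(v_l)^2]}{Ks_l}+\frac{Ks_lx_l}m.$$
Since $k\ge1$, Bernstein's inequality also gives $mP_mF^2\lesssim k+t$ with probability at least $1-e^{-t}/2$.

On both events, integrate (A.3) against $P_m$, apply the last display, and integrate (A.4) against $P$. For every $v\in V$ this yields
$$(P_m-P)v\le\tfrac19P|v|+\frac Cm\Big(s_0(k+t)+\sum_ls_lx_l\Big).$$
We have $M/q_l\le Ms_l^2\le2\cdot4^lLe^L$. Hence $l+2\le H_l\lesssim(l+1)^2L/s_l^2$, and so $\sum_ls_lx_l\lesssim L/s_0+t$. The lemma follows because $s_0k=L/s_0=\sqrt{kL}$. ∎

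We next record two facts about the signed law (4.1). First, $P_0h^Q=Qh$, so
$$Sh-P_0h=(P_m-P_0)(h-h^Q).\tag{A.5}$$
By the triangle inequality for $d$, the functions $h_j=(g_j-g_j^Q)/2$ satisfy $|h_j|\le F:=(D+D^Q)/2\le1$. By Jensen's inequality, $P_0F^2\le(P_0D^2+\varepsilon)/2$.

Second, let $\operatorname{dist}(S)$ be the infimum of $\max_j|Q'g_j-Sg_j|$ over probability laws $Q'$. The vectors $(Q'g_j)_j$ form a convex set, and $S1=1$. The duality of $\ell_\infty$ and $\ell_1$ therefore gives
$$\operatorname{dist}(S)=\sup_{\|u\|_1\le1}\ \inf_{Q'}\ (Q'-S)\sum_ju_jg_j=\sup_{\varphi\in\Phi}(-S\varphi).\tag{A.6}$$

*Proof of Proposition 4.1.* Let $W=\max_j|Sg_j-P_0g_j|$. Apply symmetrization to (A.5). Given the sample, the resulting Rademacher averages are sub-Gaussian with variance proxy at most $CP_mF^2/m$. Hence $\mathbb EW^2\lesssim P_0F^2\log(2M)/m$.

Since $P_0$ is a probability law, $\operatorname{dist}(S)\le W$. Therefore $\max_j|\hat Qg_j-P_0g_j|\le2W+\sqrt{\varepsilon/n}$. ∎

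*Proof of Proposition 4.2.* Note that
$$\log(2M)\le\log2+L+\log(1+k).\tag{A.7}$$
If $L>k$, then $\log(2M)\lesssim L$, and Proposition 4.1 applied conditionally on $Q_T$ proves the claim. Assume from now on that $L\le k$. Put $\delta=\sqrt{kL}/n$, so that $\delta^2=\varepsilon L/n$ and $\delta\ge1/n$.

*The pilots.* The pilot $Q_r$ is independent of block $r$. For $\varphi\in\Phi$, the function $(\varphi-\varphi^{Q_r})/2$ lies in the set $V$ generated by the functions $h_j$ above. Because $\varphi\ge0$,
$$P_0|\varphi-\varphi^{Q_r}|\le P_0\varphi+Q_r\varphi .$$
By Lemma A.1 and (A.5), with conditional probability at least $1-e^{-t}$ given the earlier blocks,
$$|S_r\varphi-P_0\varphi|\le\tfrac19(P_0\varphi+Q_r\varphi)+2C_0\,\frac{\sqrt{kL}+t}{2^r}\qquad\text{for all }\varphi\in\Phi.\tag{A.8}$$

Let $\mathcal E$ be the event that (A.8) holds for every $r<T$ with $t=\sqrt{kL}+T-r$. Then $\Pr(\mathcal E^c)\le e^{-\sqrt k}$, and the last term of (A.8) is at most $\tau_r$.

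On $\mathcal E$, one side of (A.8) gives $8P_0\varphi\le9S_r\varphi+Q_r\varphi+9\tau_r$. Thus $P_0$ satisfies (4.2) with slack $\tau_r$, and an admissible $Q_{r+1}$ is found. Substituting the other side of (A.8) into (4.2) gives
$$Q_{r+1}\varphi\le\tfrac54P_0\varphi+\tfrac14Q_r\varphi+3\tau_r .$$
We have $\tau_r\lesssim(T-r)2^{T-r}\delta$, $Q_0\varphi\le2$ and $4^{-T}\lesssim\delta$. Iterating the recursion shows that, on $\mathcal E$,
$$Q_T\varphi\le2P_0\varphi+2\cdot4^{-T}+C\delta\sum_{i\ge1}i\,2^i4^{-i}\le2P_0\varphi+C\delta\qquad\text{for all }\varphi\in\Phi.\tag{A.9}$$

*The projection.* Condition on the first $T$ blocks, and suppose that $\mathcal E$ holds. By (A.8) with $r=T$ and (A.9), with probability at least $1-e^{-t}$,
$$S_T\varphi\ge\tfrac23P_0\varphi-C(\delta+t/n)\ge-C(\delta+t/n)\qquad\text{for all }\varphi\in\Phi.$$
By (A.6) and integration over $t$, the conditional second moment of $\operatorname{dist}(S_T)$ is at most $C\delta^2$. By (A.5), the conditional second moment of each $S_Tg_j-P_0g_j$ is at most $4\varepsilon/2^T\lesssim\delta^2$. The conditional risk for each score is thus at most $C\delta^2$ on $\mathcal E$.

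By Proposition 4.1, the event $\mathcal E^c$ contributes at most $Ce^{-\sqrt k}\varepsilon\log(2M)/n$. This is at most $C\delta^2$ by (A.7). ∎

### A.2 The lower bound

We use two published results.

**Fact 1** (Ball, 1986). Hyperplane sections of the unit cube have volume at most $\sqrt2$. Hence, for $u$ uniform on $[-1,1]^B$ and $v\ne0$,
$$\Pr(|\langle v,u\rangle|\le\Delta)\le\sqrt2\,\Delta/\|v\|_2 .$$

**Fact 2** (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Let $\xi,\xi_1,\dots,\xi_J$ be i.i.d., let $\mathbb Ew(\xi)^2<\infty$, and let $\mathcal H$ be a suitably measurable class of sets with VC dimension at most $\nu$, where $\nu\ge1$. Then
$$\mathbb E\sup_{H\in\mathcal H}\Big|\frac1J\sum_{j=1}^Jw(\xi_j)\mathbb 1_H(\xi_j)-\mathbb Ew(\xi)\mathbb 1_H(\xi)\Big|\lesssim\sqrt{\frac{\nu\,\mathbb Ew(\xi)^2}J}.$$
We apply this to slabs $\{\xi\in\mathbb R^B:s\le\langle v,\xi\rangle\le s'\}$, for which $\nu\lesssim B$.

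**Lemma A.2.** *(a) For every estimator $\hat\theta$, some $P_0\in\mathcal P_\varepsilon$ satisfies*
$$\Pr\Big(|\hat\theta-P_0D|\le c\sqrt{\min\{\beta^2,\varepsilon/n\}}\Big)\le2/3 .$$
*(b) There is a dictionary $\mathcal G$ of at most $M$ scores such that, for every rectifier, some $P_0\in\mathcal P_\varepsilon$ and $g\in\mathcal G$ satisfy $\Pr(|\hat Qg-P_0g|\le c\sqrt\rho)\le2/3$.*

*Proof. Step 1: a family of laws.* Given $0<\lambda\le n\beta^2/\varepsilon$, put
$$\pi=\max\{\varepsilon,\lambda/n\}\le1,\qquad a=\sqrt{\varepsilon/\pi}\le1,\qquad\omega=\tfrac12\sqrt{\lambda/(n\pi)}\le\tfrac12 .$$
For categorical outcomes, $\pi=\varepsilon$ and $a=1$. For either kind of outcome there is thus a measurable $f'$ with $d(f'(x),f(x))=a$ for all $x$.

Given $p\in[\pi,1]$ and an integer $B$, take disjoint cells $A_1,\dots,A_B\subset\mathcal X$, each of $\mu$-measure $p/B$. Put
$$\eta=\frac\pi{2p}\le\tfrac12,\qquad\zeta=p\eta\omega=\tfrac14\sqrt{\pi\lambda/n},\qquad\text{so that}\quad a\zeta=\tfrac14\sqrt{\varepsilon\lambda/n}.$$

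For $h\in\{\pm1\}^B$, define $P^h$ as follows. If $X\in A_i$, then $Y=f'(X)$ with probability $\eta(1+\omega h_i)$. In all other cases $Y=f(X)$. Define $P^\circ$ in the same way with $h=0$. Each of these laws has $PD^2\le\frac32a^2p\eta\le\varepsilon$, and so belongs to $\mathcal P_\varepsilon$.

Let $\Lambda_h$ be the likelihood ratio of the $n$ observations under $P^h$ relative to $P^\circ$. Then
$$\mathbb E^\circ\Lambda_h^2=\Big(1+\frac{p\eta\omega^2}{1-\eta}\Big)^n\le e^{n\pi\omega^2}=e^{\lambda/4}.\tag{A.10}$$

*Step 2: part (a).* Take $\lambda=\min\{1,n\beta^2/\varepsilon\}$ and $p=B=h=1$. The means of the score $D$ under $P^h$ and $P^\circ$ differ by $a\zeta=\frac14\sqrt{\min\{\beta^2,\varepsilon/n\}}$. By (A.10), the two sampling laws are within total variation distance $\frac12\sqrt{e^{1/4}-1}<\frac13$. The events that $\hat\theta$ lies within $a\zeta/3$ of the respective means are disjoint. Their probabilities under the respective laws therefore sum to at most $4/3$. This proves (a).

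*Step 3: two kinds of score.* For (b) we may assume $M<\infty$, since $\rho$ is constant for large $M$. Take
$$\lambda=n\rho/\varepsilon=\min\{n\beta^2/\varepsilon,\ 1/\varepsilon,\ L\}.$$
Let $\lambda_0\ge1$ be a large universal constant, fixed in Step 6. If $\lambda\le\lambda_0$, then $\rho\le\lambda_0\min\{\beta^2,\varepsilon/n\}$, and (b) follows from (a). Assume that $\lambda>\lambda_0$, and set
$$p=\min\{1,\pi\lambda\},\quad\sigma=\sqrt{p/n},\quad b=\tfrac1{180},\quad B=\lceil4np/b^2\rceil,\quad\Delta=b\sqrt\rho/30 .$$
Using $\varepsilon\lambda\le1$ and $n\pi=\max\{k,\lambda\}$, we have
$$\sqrt\rho\le\sigma\le4\zeta,\qquad\Delta\le a\zeta/2,\qquad p/\sqrt B\le b\sigma/2,\qquad np\le B\lesssim(1+k)\lambda^2.\tag{A.11}$$

For $h\in\{\pm1\}^B$ and $u\in[-1,1]^B$, define
$$g_h(x,y)=h_i\,(a-D(x,y))_+,\qquad g'_u(x,y)=u_i\qquad(x\in A_i),$$
and let both vanish outside the cells. Both are scores. For a probability law $Q$, put
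$$q_i=Q(A_i\times\mathcal Y),\qquad\tilde q_i=Q\big[\mathbb 1_{A_i}(1-D/a)_+\big].$$
Nonnegativity of $Q$ enters the proof only through the inequalities $0\le\tilde q_i\le q_i$. Direct computation gives
$$(Q-P^h)g_h=a\Big\{\zeta+\langle\tilde q,h\rangle-(1-\eta)\frac pB\sum_ih_i\Big\},\qquad(Q-P^h)g'_u=\Big\langle q-\frac pB\mathbf 1,\,u\Big\rangle.\tag{A.12}$$

Call $Q$ *diffuse* if $\|q\|_2\le b\sigma$, and *concentrated* otherwise. Say that $Q$ *succeeds* on $g_h$ or $g'_u$ if the corresponding expression in (A.12) has absolute value at most $\Delta$. For fixed $Q$, success describes a slab in $h$ or in $u$.

*Step 4: concentrated laws fail on $g'_u$.* If $Q$ is concentrated, then $\|q-\frac pB\mathbf 1\|_2\ge b\sigma/2$ by (A.11). For uniform $u$, Fact 1 gives
$$\Pr(Q\text{ succeeds on }g'_u)\le2\sqrt2/30<0.1.\tag{A.13}$$

*Step 5: diffuse laws fail on $g_h$.* Draw $h$ uniformly, draw the sample from $P^h$, and apply any fixed rectifier. Given the sample and $\hat Q$, the signs $h_i$ are independent. Denote their conditional means by $\bar h_i$.

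Let $n_i$ be the number of observations in $A_i$, and let $s=\eta\omega/(1-\eta)\le2\eta\omega$. A mistake observed in $A_i$ increases the odds that $h_i=1$. A correct prediction multiplies these odds by $(1-s)/(1+s)$. Therefore
$$\bar h_i\ge-\tanh(n_i\operatorname{artanh}s)\ge-sn_i .$$
If $\hat Q$ is diffuse, then $0\le\tilde q\le q$ gives $\langle\tilde q,\bar h\rangle\ge-sb\sigma(\sum_in_i^2)^{1/2}$. In that case $(\hat Q-P^h)g_h\ge a(\zeta-W)$, where
$$W=|\langle\tilde q,h-\bar h\rangle|+sb\sigma\Big(\sum_in_i^2\Big)^{1/2}+\frac pB\Big|\sum_ih_i\Big|.$$

On the diffuse event, the first term has conditional mean at most $\|\tilde q\|_2\le b\sigma$. Next, $\mathbb E\sum_in_i^2\le np+(np)^2/B\le2np$ and $s\sqrt{2np}\le3\zeta/\sigma$, so the second term has mean at most $3b\zeta$. The third has mean at most $p/\sqrt B$. By (A.11), $\mathbb E[W;\hat Q\text{ diffuse}]\le9b\zeta$.

A diffuse law can succeed only if $W\ge\zeta/2$. Markov's inequality gives
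$$\Pr(\hat Q\text{ is diffuse and succeeds on }g_h)\le18b=0.1.\tag{A.14}$$

*Step 6: a finite dictionary.* Let $J=\lfloor M/2\rfloor$. Since $\lambda\le L$, we have $M\ge(1+k)(e^\lambda-e)$. By (A.11), for large $\lambda_0$,
$$e^{\lambda/8}\sqrt{B/J}\lesssim\lambda e^{-3\lambda/8}.$$

Draw $h^1,\dots,h^J$ and $u^1,\dots,u^J$ independently and uniformly. For each fixed value of the labeled sample, apply Fact 2 to the $h^j$ with $w(h)=\Lambda_h$. Then average over samples from $P^\circ$, using Jensen's inequality and (A.10). Apply Fact 2 also to the $u^j$ with $w=1$. For $\lambda_0$ large enough, there are deterministic choices of these vectors with
$$\mathbb E^\circ\sup_{H\text{ slab}}\Big|\frac1J\sum_j\Lambda_{h^j}\mathbb 1_H(h^j)-2^{-B}\sum_h\Lambda_h\mathbb 1_H(h)\Big|\le0.05,\tag{A.15}$$
$$\sup_{H\text{ slab}}\Big|\frac1J\sum_j\mathbb 1_H(u^j)-\Pr(u\in H)\Big|\le0.05.\tag{A.16}$$
Fix them, and let $\mathcal G=\{g_{h^j},g'_{u^j}:j\le J\}$.

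Now take any rectifier, which may depend on $\mathcal G$. Draw $j$ and $j'$ independently and uniformly from $\{1,\dots,J\}$, and draw the sample from $P^{h^j}$. Let $H(\hat Q)$ be the slab of vectors $h$ for which $\hat Q$ succeeds on $g_h$. Then
$$\Pr(\hat Q\text{ is diffuse and succeeds on }g_{h^j})=\mathbb E^\circ\Big[\mathbb 1\{\hat Q\text{ diffuse}\}\,\frac1J\sum_{l=1}^J\Lambda_{h^l}\mathbb 1_{H(\hat Q)}(h^l)\Big].$$
By (A.15), this differs from the probability in (A.14) by at most $0.05$, so it is at most $0.15$. By (A.13) and (A.16), the probability that $\hat Q$ is concentrated and succeeds on $g'_{u^{j'}}$ is also at most $0.15$. Hence
$$\Pr(\text{success on }g_{h^j})+\Pr(\text{success on }g'_{u^{j'}})\le\Pr(\text{concentrated})+\Pr(\text{diffuse})+0.3=1.3 .$$
One of the two terms is at most $0.65<2/3$. The same bound then holds for some fixed $j$ and $j'$, which proves (b). ∎

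### A.3 Results of Section 3

*Proof of Theorem 3.1.* The upper bound for $R^{\rm sep}$ is attained by $P_{\rm AI}g$ or by (2.2). The upper bound for $R$ is attained by $P_{\rm AI}$, $P_n$ or the iterated rectifier, according to which term of $\rho$ is smallest. Both lower bounds follow from Lemma A.2 and Markov's inequality. ∎

*Proof of Theorem 3.2.* For (a), apply Lemma A.2(b) to the rectifier that returns one draw from $\Pi$. If a 90% credible interval contains $P_0g$ and has length at most $c\sqrt\rho$, then $\Pi(|Pg-P_0g|\le c\sqrt\rho)\ge0.9$. This event therefore has probability at most $(2/3)/0.9<3/4$.

For (b), use the rectifier from the proof of Theorem 3.1. Under (2.1), the posterior variance of $Pg$ is at most $1/(\alpha+n+1)\le\rho$. By Minkowski's inequality, the posterior mean has root mean squared error at most $C\sqrt\rho+\sqrt n/(\alpha+n)\lesssim\sqrt\rho$. This step does not require $\hat Q$ and $P_n$ to be independent. ∎

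*Proof of Theorem 3.3.* With $\hat Q=P_{\rm AI}$, the posterior mean of $Pg$ has absolute bias at most $\alpha\beta/(\alpha+n)$ and variance at most $n/(\alpha+n)^2$. For $\alpha=\beta^{-2}$, its risk is at most $1/(\alpha+n)$. By Theorem 3.1, this has the order of $R(n,\varepsilon,\infty)$.

For the lower bound with real outcomes, put $a=\sqrt\varepsilon\le1/2$. Partition $\mathcal X$ into $B$ cells $A_i$ of equal measure, and draw $h$ and $u$ independently and uniformly from $\{\pm1\}^B$. For $x\in A_i$, let
$$Y=f(x)+ah_i,\qquad g(x,y)=(1-a)u_i-h_i\,[y-f(x)]_a ,$$
where $[\cdot]_a$ denotes clipping to $[-a,a]$. This defines a law $P_0\in\mathcal P_\varepsilon$. The function $g$ is a score because $2a\le1$. With $q_i=\hat Q(A_i\times\mathbb R)$,
$$(\hat Q-P_0)g=(1-a)\Big\langle q-\frac1B\mathbf 1,\,u\Big\rangle+\sum_i\hat Q\Big[\mathbb 1_{A_i}\big(a-h_i[y-f(x)]_a\big)\Big].$$

Condition on the sample and on $\hat Q$. Let $w$ be the sum of the $q_i$ over the cells that contain an observation, of which there are at most $n$. The vector $u$ remains uniform and independent of $h$, so the product of the two terms has mean zero.

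The first term has second moment $(1-a)^2(\|q\|_2^2-1/B)\ge(1-a)^2(w^2/n-1/B)$. In the second term every summand is nonnegative, and each unobserved cell contributes mean $aq_i$. Its second moment is thus at least $\varepsilon(1-w)^2$.

The conditional mean squared error is therefore at least
$$(1-a)^2\Big\{\frac{w^2}n+\varepsilon(1-w)^2\Big\}-\frac1B\ \ge\ \frac{(1-a)^2}{n+1/\varepsilon}-\frac1B .$$
The worst-case risk dominates this average risk. Let $B\to\infty$. ∎

*Proof of Corollary 3.4.* A rectifier that knows $\mu$ can simulate the unlabeled covariates, so $R_N\ge R\gtrsim\rho$. If $Y=f(X)$ and $g=\mathbb 1\{x\in A\}$, the task is to estimate a Bernoulli mean from $N$ observations. Hence $R_N\gtrsim1/N$ as well.

For the upper bound, let $P_N$ be the empirical law of all $N$ pairs, including their unobserved labels. Its covariate law $\mu_N$ is known, and $\mathbb E(P_Ng-P_0g)^2\le1/N$.

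The law $P_n$ has risk at most $1/n$. The raw AI law built on $\mu_N$ differs from $P_N$ by at most $P_ND$ on each score, and $\mathbb E(P_ND)^2\le\beta^2+1/N$. It remains to estimate $P_Ng$ with risk $C\varepsilon L/n$.

Draw $n$ indices independently and uniformly from $\{1,\dots,N\}$. Rename their distinct values $1,2,\dots$ in order of first appearance, so that all of them point to labeled observations. By exchangeability, the observations so selected are i.i.d. from $P_N$, conditionally on $P_N$. Apply the iterated rectifier to them, with covariate law $\mu_N$ and parameter $\min\{1,2\varepsilon\}$.

Let $\varepsilon_N=P_ND^2$. If $\varepsilon_N\le2\varepsilon$, Proposition 4.2 bounds the conditional risk by $C\varepsilon L/n$. Otherwise Proposition 4.1 bounds it by $C\varepsilon_N\log(2M)/n$. Since $\mathbb E\varepsilon_N\le\varepsilon$ and $\operatorname{Var}\varepsilon_N\le\varepsilon/N$,
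$$\mathbb E[\varepsilon_N;\ \varepsilon_N>2\varepsilon]\le\min\Big\{\varepsilon,\ \frac{2\operatorname{Var}\varepsilon_N}\varepsilon\Big\}\lesssim\frac\varepsilon{1+k}.$$
By (A.7), $\log(2M)\lesssim(1+k)L$. The second case therefore also contributes at most $C\varepsilon L/n$. ∎
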